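# A Coin Toss for SPoRt: A Short Proof of the Safe Policy Ratio Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety certificate for a reinforcement learning policy is most useful if it survives fine-tuning. The main theorem behind SPoRt, due to Cloete, Vertovec and Abate, ensures this: if each random draw of an episode is reweighted by a factor of at most $\alpha_t$, then the probability of violating a property grows by a factor of at most $\prod_t\alpha_t$. We prove this theorem with one biased coin per draw. The base system can be simulated so that, whenever all the coins land heads, it behaves as the modified system. The bound is then a single inclusion of events. The proof needs no recursion, likelihood ratio or integral over trajectories, and it holds on arbitrary measurable spaces. It also identifies the slack in the bound, which we use to exhibit a reachability task where the bound is attained.

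## 1 Introduction

In Reinforcement Learning (RL), a policy that has been tested for safety is often trained further to improve its performance. Testing only certifies the policy that generated the test episodes, and without a model of the environment we cannot recompute the risk after an update. We therefore need a way to transfer a certificate from one policy to another.

Cloete et al. [2025] provide such a transfer in their Safe Policy Ratio (SPoRt) framework. Suppose that a base policy violates a property with probability at most $\epsilon_{\mathrm{base}}$ over $T$ steps, and that a task policy is pointwise at most $\alpha$ times the base policy. Then the task policy violates the property with probability at most $\epsilon_{\mathrm{base}}\alpha^T$. Their main result (Theorem 4 in their paper) also allows the dynamics and the initial distribution to change. Its proof sets up a forward recursion for the probability of a box $\mathcal S_0\times\dots\times\mathcal S_T$, compares two such recursions by induction, derives the hypothesis of that comparison from the ratio constraint, and sums over disjoint boxes. We know of no later proof written for this theorem.

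A shorter route is, however, available from neighbouring fields: write the density of a trajectory as a product and bound each factor. This calculation is standard in importance sampling [Precup et al., 2000] and in the composition of differential privacy [Dwork et al., 2006; Steinke, 2022, Theorem 1]. Guerra-Balboa et al. [2023] treat adaptive composition with general outputs. Related multiplicative guarantees appear for quantilizers [Taylor, 2016], copyright protection [Vyas et al., 2023] and the security of language-model agents [Libman and Sharif, 2026]. We regard this calculation as the simplest known proof, and reproduce it in Section 6 for comparison.

Both routes express the law of a trajectory by a formula and then estimate that formula. We avoid the formula by *splitting* a transition kernel with a coin, a classical device that goes back to Doeblin and was developed by Nummelin [1978] and Athreya and Ney [1978]. Coins of this kind are also familiar in RL. Kakade and Langford [2002] and Schulman et al. [2015] obtain additive error bounds by letting a new policy agree with an old one at most steps. An exploration policy that is defined as a mixture inherits visitation bounds from its components (e.g. [Russo and Pacchiano, 2025, Lemma B.10]). The observation used here is that the SPoRt constraint makes the *base* policy a mixture, with the *task* policy as one of its components.

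Our contributions are the following:

1. A proof of the main theorem of Cloete et al., with the same constant, in which the only estimate is $\mathbb P(E)\ge\mathbb P(E\cap H)$ (Section 4).
2. An expression for the slack in the bound, and a time-bounded reachability task for which the slack is zero (Sections 4 and 5).
3. An extension, with the same proof, to history-dependent policies and infinite episodes (Appendix A).

The theorem and the splitting device both belong to the authors cited above. Our contribution is to obtain the first from the second. To make the whole certificate self-contained, we also recall the classical bound for the base policy (Section 3). Complete proofs are given in Appendix B.

## 2 Models, Episodes and Properties

Let the state space $\mathcal S$ and the action space $\mathcal A$ be measurable spaces. A *system* $(\mu,p,\pi)$ consists of an initial distribution $\mu$, the transition kernel $p(ds'|a,s)$ of a Markov Decision Process (MDP), and a policy $\pi(da|s)$. Rewards play no role in what follows. We write

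$$K(da,ds'\,|\,s)=\pi(da|s)\,p(ds'|a,s)$$

for the joint distribution of the action and the next state.

An *episode* of length $T$ consists of $T+1$ *draws*. Draw $0$ is the initial state $s_0\sim\mu$. For $t=1,\dots,T$, draw $t$ is the pair $(a_{t-1},s_t)$, whose distribution given the earlier draws is $K(\cdot|s_{t-1})$. These rules define the law of the episode, and hence that of the trajectory $\tau=(s_0,\dots,s_T)$. For systems $(\mu_i,p_i,\pi_i)$, $i=1,2$, we denote the step kernels by $K_i$ and the trajectory laws by $\mathbb P_i$.

For two measures, $\nu_2\le\alpha\nu_1$ means that $\nu_2(B)\le\alpha\nu_1(B)$ for every measurable set $B$. This holds in particular when their densities satisfy the same inequality pointwise.

### 2.1 Violation as a Set of Trajectories

Cloete et al. describe a property $\varphi$, such as a Linear Temporal Logic (LTL) formula, through a real-valued robustness metric $\varrho^\varphi(\tau)$. A non-negative value certifies that $\tau$ satisfies $\varphi$. Only the sign will matter to us.

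**Definition 1.** The *violation set* is $V=\{\tau:\varrho^\varphi(\tau)<0\}$.

We assume only that $V$ is measurable, so that its probability is defined.

## 3 A Data-Driven Bound for the Base Policy

Fix $V$, $T$ and a base system $(\mu,p,\pi_{\mathrm{base}})$, together with a sample size $N$ and a confidence parameter $\beta\in(0,1)$. For $0\le j<N$, let $\bar\epsilon_j$ be the unique solution $x\in(0,1)$ of

$$F_j(x):=\sum_{i=0}^{j}\binom Ni x^i(1-x)^{N-i}=\beta, \tag{1}$$

and let $\bar\epsilon_N=1$.

**Theorem 1** (Clopper and Pearson [1934])**.** *Let $k$ be the number of trajectories in $V$ among $N$ independent episodes of the base system. With probability at least $1-\beta$, we have $\mathbb P_{\mathrm{base}}(V)\le\bar\epsilon_k$.*

This is the value $\epsilon_{\mathrm{base}}$ that Cloete et al. obtain through the scenario approach. Since $V$ is fixed in advance, a binomial tail suffices.

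## 4 Property Violation under a Dominated System

We now transfer a bound from one system to another.

**Theorem 2** (Cloete et al. [2025, Theorem 4])**.** *Suppose that $\mathbb P_1(V)\le\epsilon_1$, and that for constants $\alpha_0,\dots,\alpha_T\in\mathbb R_+$,*

$$\mu_2\le\alpha_0\,\mu_1\quad\text{and}\quad K_2(\cdot|s)\le\alpha_t\,K_1(\cdot|s)\qquad\forall s\in\mathcal S,\ t=1,\dots,T. \tag{2}$$

*Then*

$$\mathbb P_2(V)\le\epsilon_1\prod_{t=0}^T\alpha_t. \tag{3}$$

The original statement assumes densities, with $\mu_2(s)\le\alpha_0\mu_1(s)$ and $p_2(s'|a,s)\pi_2(a|s)\le\alpha_t\,p_1(s'|a,s)\pi_1(a|s)$ everywhere. This is (2) written pointwise, so Theorem 2 contains the original in full.

The proof reads (2) as a recipe for simulating system 1. At draw $t$, toss a coin that lands heads with probability $1/\alpha_t$. On heads, draw as system 2 would. On tails, draw from what remains of the distribution of system 1; condition (2) says precisely that this remainder is non-negative. If $H$ is the event that every coin lands heads, then

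$$\epsilon_1\ \ge\ \mathbb P(\tau\in V)\ \ge\ \mathbb P(H)\,\mathbb P(\tau\in V\mid H)\ =\ \frac{\mathbb P_2(V)}{\alpha_0\cdots\alpha_T}. \tag{4}$$

The middle inequality discards exactly those violating episodes in which some coin landed tails. Writing $\Lambda=\prod_t\alpha_t$, the slack is therefore

$$\Lambda\,\mathbb P_1(V)-\mathbb P_2(V)=\Lambda\;\mathbb P(\tau\in V\text{ and some coin lands tails}). \tag{5}$$

Keeping $\mu$ and $p$ fixed and combining Theorems 1 and 2 gives the SPoRt certificate.

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-\beta$, every policy with $\pi_{\mathrm{task}}(\cdot|s)\le\alpha\,\pi_{\mathrm{base}}(\cdot|s)$ for all $s$ satisfies $\mathbb P_{\mathrm{task}}(V)\le\bar\epsilon_k\,\alpha^T$.*

The guarantee holds for all such policies simultaneously. It thus covers every projected policy deployed during training, even one that depends on the $N$ test episodes.

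## 5 The Toss in Action: A Case Study

By (5), nothing is lost if a single tail is enough to satisfy the property. We can arrange this in a time-bounded reachability task.

Let $\mathcal S=\mathcal A=[0,2)$, divided into $L=[0,1)$ and a goal $G=[1,2)$. The initial state is uniform on $L$. After action $a$, the next state is uniform on whichever of $L$ and $G$ contains $a$. The property asks the agent to visit $G$ within $T$ steps, so $V=L^{T+1}$. For $q\in[0,1]$, let $\pi^q$ be the policy that, in every state, has density $q$ on $L$ and $1-q$ on $G$.

**Theorem 3.** *Let $T\ge1$, $\alpha\ge1$ and $\epsilon\in[0,1]$, and put $q=\min\{\epsilon^{1/T},1/\alpha\}$. The policies $\pi_{\mathrm{base}}=\pi^q$ and $\pi_{\mathrm{task}}=\pi^{\alpha q}$ satisfy*

$$\pi_{\mathrm{task}}\le\alpha\,\pi_{\mathrm{base}},\qquad \mathbb P_{\mathrm{base}}(V)\le\epsilon,\qquad \mathbb P_{\mathrm{task}}(V)=\min\{1,\epsilon\alpha^T\}.$$

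Here heads account for all the mass that the base policy places on $L$, so every tail sends the agent to the goal. The example is an analogue of the known optimality of basic composition in differential privacy [Steinke, 2022, Section 2.1].

## 6 Match Report: Comparison and Discussion

We consider three questions:

1. What is removed from the original proof?
2. What is gained over multiplying densities?
3. Could a more elaborate proof give a better bound?

**The original proof.** The forward recursion, the two auxiliary results (Theorems 2 and 3 of Cloete et al.) and the decomposition of $V$ into disjoint boxes all disappear. The last of these also limits the scope of the original argument. A finite decomposition exists when membership of $V$ is determined by finitely many atomic propositions. A general measurable set, such as the diagonal of $[0,1]^2$, need not be a countable union of boxes, and calls for a further approximation step. The coin argument never inspects $V$.

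**Multiplying densities.** When densities exist, the standard calculation reads

$$\mathbb P_2(V)=\int_{V\times\mathcal A^T}\mu_2(s_0)\prod_{t=1}^T p_2(s_t|a_{t-1},s_{t-1})\,\pi_2(a_{t-1}|s_{t-1})\;ds_{0:T}\,da_{0:T-1}\ \le\ \Lambda\,\mathbb P_1(V). \tag{6}$$

It rests on the product formula for the joint density of an episode. Deterministic dynamics on a continuous state space have no transition density with respect to Lebesgue measure. In that case one must introduce Radon–Nikodym derivatives, or rewrite (6) as $T+1$ nested integrals and bound them in turn. For infinite episodes, either version needs an additional limiting argument.

The coin argument uses no formula for the trajectory law. It combines a one-step mixture identity with elementary conditioning, and it is the same for discrete, continuous and deterministic systems, and for finite and infinite episodes. It also explains the constant: $1/\Lambda$ is the probability that an episode of the base system is generated entirely by the modified system.

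**The quality of the bound.** Theorem 3 shows that $\min\{1,\epsilon_{\mathrm{base}}\alpha^T\}$ is the best possible bound in terms of $\epsilon_{\mathrm{base}}$, $\alpha$ and $T$. For the values $\epsilon_{\mathrm{base}}=0.009$, $\alpha=1.12$ and $T=21$ from the experiments of Cloete et al., our task policy fails with probability $0.009\cdot1.12^{21}\approx0.097$. This qualifies the remark in their Appendix C.1 that tightness requires $\alpha_t=1$. Equality for every set $V$ does require it, but equality for a given property does not.

## 7 Limits to the Toss

Our proof is much shorter than the original. Its advantage over (6) is narrower, and lies in needing fewer ingredients and no calculation over trajectories. Once a joint density is granted, (6) takes fewer printed lines, and we do not claim an improvement by that measure.

We do not reprove the auxiliary Theorem 2 of Cloete et al., which treats a single box under a weaker, averaged hypothesis and is no longer needed for the main result. Their Gaussian projection step is a separate matter that we leave untouched. Finally, the policies in Theorem 3 are not Gaussian, so better bounds may hold for that restricted class.

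## 8 Conclusions

A base policy that dominates a task policy up to a factor $\alpha$ can be simulated so that it follows the task policy for a whole episode with probability $\alpha^{-T}$. It therefore incurs at least that fraction of the task policy's risk. This proves the Safe Policy Ratio bound and shows when it is attained. Any improvement must use information beyond the base violation probability, the maximum policy ratio and the episode length.

# Appendices

## A Extension to Hybrid States and Unbounded LTL

### A.1 Hybrid-State Models

Cloete et al. also state their theorem for states $(s,q)\in\mathcal S\times\mathcal Q$ with $\mathcal Q$ discrete, which covers products of an MDP with an automaton. This is a special case of Theorem 2. The state space is $\mathcal S\times\mathcal Q$, and their densities are taken with respect to the product of Lebesgue and counting measure.

### A.2 History Dependence and Infinite Episodes

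Let draw $t$ of system $i$ follow an arbitrary probability kernel $Q_{i,t}$, which may depend on $t$ and on all earlier draws, and allow $T=\infty$. As usual, the law of an episode is defined by the Ionescu-Tulcea theorem [Kallenberg, 2002, Chapter 6]: for any initial distribution and sequence of probability kernels on measurable spaces, exactly one probability measure on the product space has these as its successive conditional distributions.

Suppose that $Q_{2,t}\le\alpha_tQ_{1,t}$ for every $t$ and every history, and that $\Lambda=\prod_t\alpha_t<\infty$. Then $\mathbb P_2(V)\le\Lambda\,\mathbb P_1(V)$ for every measurable set $V$ of episodes. The proof of Theorem 2 below applies as written to these $Q_{i,t}$. It does not use the Markov property, and it uses the finiteness of $T$ only to ensure that $\mathbb P(H)=1/\Lambda$ is positive. In particular, the bound holds for unbounded LTL properties whenever $\sum_t\ln\alpha_t<\infty$.

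## B Proofs of Theorems

**Theorem 1.** *With probability at least $1-\beta$, we have $\mathbb P_{\mathrm{base}}(V)\le\bar\epsilon_k$.*

*Proof.* For $j<N$ we have $F_j'(x)=-N\binom{N-1}{j}x^j(1-x)^{N-1-j}$. Hence $F_j$ decreases strictly from $1$ to $0$ on $[0,1]$, and $\bar\epsilon_j$ is well defined.

Put $v=\mathbb P_{\mathrm{base}}(V)$, so that $k$ is binomial with parameters $N$ and $v$. Let $j$ be the largest index with $\bar\epsilon_j<v$; if there is none, the bound always holds. Since $\bar\epsilon_N=1$, we have $j<N$. The bound can fail only when $k\le j$, which has probability $F_j(v)\le F_j(\bar\epsilon_j)=\beta$. ∎

**Theorem 2.** *If $\mathbb P_1(V)\le\epsilon_1$ and (2) holds, then $\mathbb P_2(V)\le\epsilon_1\prod_{t=0}^T\alpha_t$.*

*Proof.* Let $Q_{i,t}$ be the distribution of draw $t$ in system $i$ given the earlier draws, that is, $\mu_i$ for $t=0$ and $K_i(\cdot|s_{t-1})$ otherwise. By (2), $\alpha_tQ_{1,t}-Q_{2,t}$ is a non-negative measure of total mass $\alpha_t-1$. Hence $\alpha_t\ge1$, and

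$$Q_{1,t}=\frac1{\alpha_t}\,Q_{2,t}+\Bigl(1-\frac1{\alpha_t}\Bigr)R_t \tag{7}$$

for the probability kernel $R_t=(\alpha_tQ_{1,t}-Q_{2,t})/(\alpha_t-1)$. (If $\alpha_t=1$, then $Q_{1,t}=Q_{2,t}$ and we take $R_t=Q_{1,t}$.)

Toss independent coins, where coin $t$ lands heads with probability $1/\alpha_t$. Given the coins, generate an episode by taking draw $t$ from $Q_{2,t}$ if coin $t$ is heads, and from $R_t$ otherwise.

The draws before $t$ use only the earlier coins, so they are independent of coin $t$. By (7), draw $t$ therefore has distribution $Q_{1,t}$ given the earlier draws, and $\tau$ has law $\mathbb P_1$. Conditionally on the event $H$ that all coins land heads, every draw is taken from $Q_{2,t}$, and $\tau$ has law $\mathbb P_2$. Thus

$$\epsilon_1\ \ge\ \mathbb P(\tau\in V)\ \ge\ \mathbb P(H)\,\mathbb P(\tau\in V\mid H)\ =\ \mathbb P_2(V)\prod_{t=0}^T\frac1{\alpha_t}.\qquad∎$$

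**Corollary 1.** *With probability at least $1-\beta$, every policy with $\pi_{\mathrm{task}}\le\alpha\,\pi_{\mathrm{base}}$ satisfies $\mathbb P_{\mathrm{task}}(V)\le\bar\epsilon_k\alpha^T$.*

*Proof.* The event $\{\mathbb P_{\mathrm{base}}(V)\le\bar\epsilon_k\}$ has probability at least $1-\beta$ and does not involve the task policy. The two systems share $\mu$ and $p$, so $\pi_{\mathrm{task}}\le\alpha\,\pi_{\mathrm{base}}$ gives (2) with $\alpha_0=1$ and $\alpha_1=\dots=\alpha_T=\alpha$. On that event, apply Theorem 2 with $\epsilon_1=\bar\epsilon_k$. ∎

**Theorem 3.** *In the task of Section 5, $\pi_{\mathrm{task}}\le\alpha\,\pi_{\mathrm{base}}$, $\mathbb P_{\mathrm{base}}(V)\le\epsilon$ and $\mathbb P_{\mathrm{task}}(V)=\min\{1,\epsilon\alpha^T\}$.*

*Proof.* Since $\alpha q\le1$, both policies are well defined. On $L$ the constraint holds with equality, and on $G$ it holds because $1-\alpha q\le\alpha(1-q)$. A trajectory lies in $V$ exactly when all $T$ actions lie in $L$, and the actions are independent. Therefore $\mathbb P_{\mathrm{base}}(V)=q^T\le\epsilon$ and $\mathbb P_{\mathrm{task}}(V)=(\alpha q)^T=\min\{1,\epsilon\alpha^T\}$. ∎
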